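# Minimax estimation of poverty indices over all poverty frontiers in three or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous estimation of all monotone poverty indices in $d\ge3$ attributes, with individual poverty in $[0,1]$ and an arbitrary poverty frontier inside a bounded window. The density is bounded and has Hölder exponent $\beta_i\ge0$ in the $i$-th attribute. We find the minimax rate in uniform norm, up to constants, for every $\beta$. It is $n^{-1/\rho}$, where $d-\rho$ is the value of a fractional knapsack problem with capacity $d-2$ and sizes $1+1/\beta_i$. On an explicit critical set it is multiplied by $(\log n)^{1/2+1/(2\rho)}$. One kernel-type estimator, which needs only upper bounds for the density and for the exponents, attains all these rates almost surely and in mean square. The Parzen–Rosenblatt plug-in estimator, with a compactly supported product kernel and nonrandom bandwidths, loses a power of $n$ unless the $d-2$ largest exponents coincide.

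**Résumé.** Nous déterminons la vitesse minimax d'estimation uniforme des indices de pauvreté monotones et bornés, sur une fenêtre bornée en dimension $d\ge3$, pour une densité bornée de régularité höldérienne anisotrope. L'exposant est donné par un problème de sac à dos, et le facteur logarithmique des cas critiques est identifié. Un même estimateur, qui n'utilise que des majorants de la densité et de sa régularité, atteint toutes ces vitesses.

**Key words:** Multidimensional poverty; Poverty frontier; Parzen–Rosenblatt kernel; Anisotropic smoothness; Minimax rate; Adaptation.

**AMS Mathematics Subject Classification:** 62G05; 62C20; 91B82.

## 1. Introduction

The dominance approach of Duclos *et al.* (2006) seeks poverty comparisons that survive a change of index and a change of poverty frontier. Its most robust version, multivariate first-order dominance, assumes only that no attribute is harmful (see Tarp and Østerdal, 2007). Such a comparison calls for estimates that are accurate for all indices and all frontiers at once.

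Ciss *et al.* (2014), following Dia (2008), proposed a kernel estimator of the bidimensional index of Foster *et al.* (1984). Their aim was to improve on the empirical estimator. For one fixed index there is no first-order gain to be had (see Remark 3). We therefore ask their question for the whole family of indices, and for three or more attributes. How much can smoothing gain, and how should one smooth?

Let $X_1,\dots,X_n$ be independent vectors of $d$ indicators of well-being, with density $f$ on $\mathbb R^d$. Units are chosen so that all poverty frontiers lie in $Q=[0,1]^d$. Let $\Phi$ be the set of upper semicontinuous functions $\phi:Q\to[0,1]$ that are nonincreasing in each variable, extended by zero outside $Q$. The index attached to $\phi$, and the error of an estimator $S_n$, are

$$P(\phi)=\int\phi f,\qquad \|S_n-P\|=\sup_{\phi\in\Phi}|S_n(\phi)-P(\phi)|.\tag{1}$$

The choice $\phi(x)=\prod_i(1-x_i/z_i)^{\alpha_i}1\{x_i\le z_i\}$ gives the Foster–Greer–Thorbecke indices. The class also contains $1_A$ for every $A\in\mathcal L$, where $\mathcal L$ is the family of closed *lower sets* of $Q$: if $x\in A$ and $0\le x'\le x$, then $x'\in A$. These are the regions under a poverty frontier. We write $P(A)$ for $P(1_A)$.

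The empirical estimator and the plug-in estimator built on Parzen (1962) are

$$\widehat P_n(\phi)=\frac1n\sum_{s=1}^n\phi(X_s),\qquad P_{n,h}(\phi)=\frac1n\sum_{s=1}^n\int\phi(x)\prod_{i=1}^d\frac1{h_i}K\Big(\frac{x_i-X_{s,i}}{h_i}\Big)dx.\tag{2}$$

The value $h_i=0$ means that attribute $i$ is not smoothed.

The behaviour of $\widehat P_n$ is known. For the uniform law its error has order $n^{-1/d}$ when $d\ge3$ (Dudley, 1982; see also Han, 2021). When $d=2$ the order is $n^{-1/2}(\log n)^{3/4}$ (Shor, 1986; Leighton and Shor, 1989). Limiting constants in related planar problems were recently obtained by Cheng *et al.* (2026a, 2026b).

The closest results on smoothing concern densities with the same smoothness $\beta$ in all variables. For these, Uppal *et al.* (2019) and Niles-Weed and Berthet (2022) obtain the rate $n^{-(1+\beta)/(2\beta+d)}$ in dual Besov and Wasserstein losses. Attributes such as income, height and life expectancy, however, have no reason to be equally regular. In $L^p$ density estimation, unequal exponents act through their harmonic mean, and one bandwidth per variable suffices (Goldenshluger and Lepski, 2011).

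We show that both of these rules fail for the loss (1). For $d\ge3$ and bounded densities with coordinatewise Hölder smoothness, we obtain the exact order of the minimax risk. It is governed by a knapsack problem and never depends on the two roughest attributes. In the critical cases it carries the factor $(\log n)^{1/2+1/(2\rho)}$, where $\rho\ge3$ is an integer. These exponents $2/3,5/8,3/5,\dots$ continue the planar exponent $3/4$. Our estimator attains every one of these rates without knowing $\beta$, by smoothing the data differently for each scale of the frontier.

Several tools are borrowed. Sharing a quadratic budget of slope among scales comes from the matching literature (Ajtai *et al.*, 1984; Shor, 1986; Leighton and Shor, 1989). Thresholding in a tensor decomposition follows Donoho and Johnstone (1994) and Neumann (2000). The sequence $\sigma_m$ below is a frequency envelope in the sense of Tao (2001). The lower bound uses Assouad's method (see Tsybakov, 2009) and a transversality argument of the kind used by Solomyak (1995). To these we add a coding of frontiers on oblique slabs, and a tree of frontiers along which the density is perturbed.

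Section 2 states the results and Section 3 compares the rates. The proofs are in Section 4. The approximation of frontiers used by the estimator is constructed in Section 5.

## 2. Convergence of the estimator

Throughout, $d\ge3$, $L>0$ and an integer $q\ge1$ are fixed. The hypotheses on the kernel are:

**(H₁)** $K$ is even, bounded, Borel, supported in $[-1,1]$, and $\int K=1$.

**(H₂)** $\int u^pK(u)\,du=0$ for $1\le p<q$.

For $\beta\in[0,q]^d$, the conditions on the density are:

**C₁:** $f\le L$.

**C₂:** For each $i$ with $\beta_i>0$, the derivative of order $p_i=\lceil\beta_i\rceil-1$ in $x_i$ exists, and
$$|\partial_i^{p_i}f(x+te_i)-\partial_i^{p_i}f(x)|\le L|t|^{\beta_i-p_i}\qquad(x\in\mathbb R^d,\ t\in\mathbb R).$$

Thus $\beta_i=0$ imposes no regularity in attribute $i$. Let $\mathcal F(\beta,L)$ be the set of densities satisfying C₁ and C₂. Unless stated otherwise, positive constants $c,C$ depend only on $d,q,K,L,\beta$. Lebesgue measure is written $|\cdot|$, and outer expectations are understood where needed.

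**The rate.** Number the attributes so that $\beta_1\ge\dots\ge\beta_d$, and give attribute $i$ the size $1+1/\beta_i\in(1,\infty]$. Let $k\ge0$ be the largest integer such that

$$R:=d-2-\sum_{i\le k}(1+1/\beta_i)\ge0,$$

and put

$$\lambda=\frac{R\,\beta_{k+1}}{1+\beta_{k+1}},\qquad \rho=d-k-\lambda.\tag{3}$$

We have $k\le d-3$ and $0\le\lambda<1$, hence $2<\rho\le d$. Formula (3) is the greedy solution of

$$d-\rho=\max\Big\{\sum_i\lambda_i:\ 0\le\lambda_i\le1,\ \sum_i\lambda_i(1+1/\beta_i)\le d-2\Big\},\tag{4}$$

with $0\cdot\infty=0$. Call $\beta$ *critical* if $R=0$ and $\beta_k>\beta_{k+1}$. Define

$$v_n(\beta)=\begin{cases}n^{-1/\rho}(\log n)^{\frac12+\frac1{2\rho}}&\text{if $\beta$ is critical,}\\ n^{-1/\rho}&\text{otherwise.}\end{cases}$$

**The estimator.** Section 5 attaches to each $A\in\mathcal L$ approximating sets $A_m\subset Q$ and numbers $\sigma_m=\sigma_m(A)>0$, for $m\ge0$. They do not depend on the data. The number $\sigma_m$ measures the bending of the frontier at scale $2^{-m}$. Put $A_{-1}=\emptyset$ and $D_m^A=1_{A_m}-1_{A_{m-1}}$.

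For $0\le p<m$, let $E^i_{m,p}$ be convolution in $x_i$ with $2^pK(2^p\,\cdot)$. Let $E^i_{m,-1}=0$, and let $E^i_{m,m}$ be the identity. The operators

$$\Delta_{m,j}=\prod_{i=1}^d\big(E^i_{m,j_i}-E^i_{m,j_i-1}\big),\qquad j\in\{0,\dots,m\}^d,$$

add up to the identity for each $m$. Let $\langle j\rangle$ be the sum of the $d-2$ smallest entries of $j$. With $n_m=n/(1+2^{-m}\log n)$, set

$$\widehat I_{m,j}(A)=\widehat P_n(\Delta_{m,j}D_m^A),\qquad \tau_{m,j}(A)=C_0\Big(\sqrt{\frac{2^{\langle j\rangle}\sigma_m}{n_m}}+\frac{2^{\langle j\rangle+m}}{n_m}\Big),$$

where $C_0=C_0(d,K,L)$ comes from Lemma 2. For $M=\lceil\log_2n\rceil$, our estimator is

$$\widetilde P_n(A)=\sum_{m=0}^M\sum_j\widehat I_{m,j}(A)\,1\{|\widehat I_{m,j}(A)|>2\tau_{m,j}(A)\},\tag{5}$$

truncated to $[0,1]$. For $\phi\in\Phi$ we put $\widetilde P_n(\phi)=\int_0^1\widetilde P_n(\{\phi\ge s\})\,ds$. Neither the exponents $\beta_i$ nor their order is used.

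### 2.1. The uniform almost sure rate

**Theorem 1.** *Assume H₁ and H₂. For every $\beta\in[0,q]^d$, every $f\in\mathcal F(\beta,L)$ and every $n\ge2$,*

$$\mathbb P\big(\|\widetilde P_n-P\|>Cv_n(\beta)\big)\le n^{-2}.$$

*In particular, $\|\widetilde P_n-P\|=O(v_n(\beta))$ almost surely.*

The proof rests on three lemmas. For a pair $i_1<i_2$, the *slabs of level $m$* are the nonempty sets

$$B=\{x\in Q:\ \lfloor2^m(x_i-x_{i_1})\rfloor=\kappa_i\ \text{ for all } i\notin\{i_1,i_2\}\},\qquad\kappa_i\in\mathbb Z.$$

They partition $Q$, and there are at most $C2^{m(d-2)}$ of them.

**Lemma 1.** *The following hold, with constants depending only on $d$.*

1. *For every $A\in\mathcal L$, we have $\sum_m\sigma_m^2\le C$ and $|A\triangle A_m|+\|D_m^A\|_1\le C\sigma_m2^{-m}$.*
2. *For every slab $B$ of level $m$, the family $\{D_m^A1_B:A\in\mathcal L\}$ is countable and carries weights $W_B\ge0$ with $\sum_De^{-W_B(D)}\le1$. For every $A$ and every pair $i_1<i_2$, summation over the corresponding slabs gives*
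$$\sum_BW_B(D_m^A1_B)\le C2^{m(d-1)}.$$

Write $I_{m,j}(A)=\mathbb E\widehat I_{m,j}(A)$ and $l(j)=\lceil\max_i\beta_ij_i\rceil$.

**Lemma 2.** *Under H₁ and C₁, one can choose $C_0(d,K,L)$ so that, with probability at least $1-n^{-2}$,*

$$|\widehat I_{m,j}(A)-I_{m,j}(A)|\le\tau_{m,j}(A)\quad\text{for all }A\in\mathcal L,\ m\le M\text{ and }j.\tag{6}$$

*If H₂ and C₂ also hold, then $|I_{m,j}(A)|\le C\sigma_m2^{-m-l(j)}$.*

**Lemma 3.** *If $\sigma_m>0$ and $\sum_m\sigma_m^2\le C$, then*

$$\sum_{m=0}^M\sum_{j\in\{0,\dots,m\}^d}\min\Big(\sigma_m2^{-m-l(j)},\sqrt{2^{\langle j\rangle}\sigma_m/n}\Big)\le C'v_n(\beta).$$

### 2.2. The uniform mean square rate and its optimality

The next theorem is the main result.

**Theorem 2.** *Assume H₁ and H₂. For every $\beta\in[0,q]^d$ and all large $n$,*

$$c\,v_n(\beta)\le\inf_{S_n}\sup_{f\in\mathcal F(\beta,L)}\mathbb E\|S_n-P\|\le\sup_{f\in\mathcal F(\beta,L)}\big(\mathbb E\|\widetilde P_n-P\|^2\big)^{1/2}\le C\,v_n(\beta),$$

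*where the infimum is over all estimators.*

The lower bound comes from the following lemma, which says that errors made at $T$ different scales add up along a single frontier.

**Lemma 4.** *There are an integer $\Lambda\ge2$ and a number $\eta\in(0,1)$, depending only on $d$, with the following property. Let $T$ and $1/\ell_1$ be positive integers, and let $\delta>0$. Put $r=d-k$ and*

$$\sigma=\eta/\sqrt T,\qquad \ell_m=\ell_1\Lambda^{1-m},\qquad w_m=\sigma\ell_m,\qquad\varepsilon_m=\delta/w_m.$$

*Suppose that, for $1\le m\le T$,*

$$\text{(a) }\ \ell_m^{\beta_k}\le\varepsilon_m\le1,\qquad\text{(b) }\ \varepsilon_m\le C_1(w_m/T)^{\beta_{k+1}},\qquad\text{(c) }\ n\,\varepsilon_m^{r-R}\ell_m^{r-1}w_m\le1,$$

*the first inequality of (a) being omitted if $k=0$. Then every estimator satisfies*

$$\sup_{f\in\mathcal F(\beta,L)}\mathbb E\|S_n-P\|\ge cT\delta,\qquad c=c(d,\beta,L,C_1)>0.$$

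**Corollary 1.** *Let $d\ge4$ and $\beta=(s,0,\dots,0)$. The minimax risk has order*

$$n^{-\frac{1+s}{2s+d}}\ \text{ if }s<\tfrac1{d-3},\qquad n^{-\frac1{d-1}}(\log n)^{\frac d{2(d-1)}}\ \text{ if }s=\tfrac1{d-3},\qquad n^{-\frac1{d-1}}\ \text{ if }s>\tfrac1{d-3}.$$

This follows by evaluating (3). Below the threshold, smoothness of one attribute is worth as much as the same smoothness of all of them. Above it, further smoothness of that attribute does not improve the rate.

**Remark 1.** The estimator (5) is not additive in $A$. To obtain a genuine distribution, fix an $L^1$-dense sequence of densities and select one whose distance $\|\cdot\|$ to $\widetilde P_n$ is within $1/n$ of the infimum. Its error is at most $2\|\widetilde P_n-P\|+1/n$.

### 2.3. The Parzen–Rosenblatt estimator

**Theorem 3.** *Let $K$ satisfy H₁, whatever its order, and put $\rho^*=2+\sum_{i\le d-2}(1+\beta_i)^{-1}$. For all large $n$,*

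$$\inf_{h\in[0,1]^d}\ \sup_{f\in\mathcal F(\beta,L)}\mathbb E\|P_{n,h}-P\|\ge c\,n^{-1/\rho^*}.$$

*If $\beta_1>\beta_{d-2}$, then $\rho^*>\rho$.*

**Remark 2.** In terms of (4), the exponent $\rho^*$ gives one unit of capacity to each of the $d-2$ smoothest attributes. The optimal allocation serves the smoothest attributes first.

**Remark 3.** For a fixed index, the empirical estimator is asymptotically efficient (van der Vaart, 1998, Chapter 25). The smaller limiting variance announced in Theorem 3 of Ciss *et al.* (2014) cannot hold as stated: for zero aversion it is negative once the poverty rate exceeds $(\int K^2)^2$. No result of that paper is used here.

## 3. Comparison of the rates

Table 1 is computed from the theorems and involves no simulation. Its last two columns are lower bounds, from Theorem 3 and Dudley (1982) respectively.

| $d$ | $\beta$ | $\rho$ | Minimax rate, attained by $\widetilde P_n$ | $P_{n,h}$ | $\widehat P_n$ |
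|---|---|---|---|---|---|
| 3 | $(2,0,0)$ | $7/3$ | $n^{-3/7}$ | $n^{-3/7}$ | $n^{-1/3}$ |
| 4 | $(1,0,0,0)$ | $3$ | $n^{-1/3}(\log n)^{2/3}$ | $n^{-2/7}$ | $n^{-1/4}$ |
| 4 | $(2,1,1,1)$ | $11/4$ | $n^{-4/11}$ | $n^{-6/17}$ | $n^{-1/4}$ |
| 5 | $(\frac12,0,0,0,0)$ | $4$ | $n^{-1/4}(\log n)^{5/8}$ | $n^{-3/14}$ | $n^{-1/5}$ |
| 5 | $(2,2,0,0,0)$ | $3$ | $n^{-1/3}(\log n)^{2/3}$ | $n^{-3/11}$ | $n^{-1/5}$ |
| 5 | $(2,2,2,2,2)$ | $3$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/5}$ |

Table 1. Uniform errors over all monotone indices.

The last two rows show that two smooth attributes out of five give, up to a logarithm, the same accuracy as five. The estimator $P_{n,h}$ cannot achieve this.

## 4. Proofs of the results

Lemma 1 is proved in Section 5. Lemmas 1 and 2 do not use the numbering of the attributes, and the sum in Lemma 3 is unchanged by renumbering.

### 4.1. Proof of Lemma 2

The $i$-th factor of $\Delta_{m,j}$ is convolution with an even signed measure of total variation at most $C$. Its variation on an interval of length $2^{-m}$ is at most $C2^{j_i-m}$. Indeed, the measure has a density bounded by $C2^{j_i}$ if $j_i<m$, and the claim is trivial if $j_i=m$.

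Fix $m$ and $j$. Let $i_1<i_2$ be the positions of two largest entries of $j$, and use the slabs of this pair. Let $D=D_m^A1_B$. For fixed $x_{i_1},x_{i_2}$, the section of $B$ lies in a product of $d-2$ intervals of length $2^{-m}$. Applying first the factors with $i\notin\{i_1,i_2\}$, and then the other two, we get

$$\|\Delta_{m,j}D\|_\infty\le C\varkappa,\qquad\varkappa=2^{\langle j\rangle-m(d-2)}.$$

Since $\|\Delta_{m,j}D\|_1\le C\|D\|_1$, condition C₁ gives $P\big((\Delta_{m,j}D)^2\big)\le C\varkappa\|D\|_1$. By Bernstein's inequality, outside an event of probability at most $2e^{-\xi}$,

$$|(\widehat P_n-P)(\Delta_{m,j}D)|\le C\sqrt{\varkappa\|D\|_1\xi/n}+C\varkappa\xi/n.\tag{7}$$

Take $\xi=W_B(D)+C_2\log n$. The number of triples $(m,j,B)$ is at most a fixed power of $n$. By Lemma 1, if $C_2=C_2(d)$ is large, then with probability at least $1-n^{-2}$ inequality (7) holds for all triples and all $D$.

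On this event fix $A$, and let $\xi_B$ be the value of $\xi$ for $D_m^A1_B$. Lemma 1 gives

$$\sum_B\frac{\xi_B}n\le\frac{C2^{m(d-1)}}{n_m},\qquad\sum_B\|D_m^A1_B\|_1\le C\sigma_m2^{-m}.$$

Summing (7) over $B$ and using the Cauchy–Schwarz inequality yields (6).

For the last assertion, evenness gives $I_{m,j}(A)=\int D_m^A\,\Delta_{m,j}f$. By Taylor's formula, H₂ and C₂, we have $\|E^i_{m,p}f-f\|_\infty\le C2^{-p\beta_i}$ for $0\le p\le m$. Applying the $i$-th factor first, we obtain $\|\Delta_{m,j}f\|_\infty\le C2^{-\beta_ij_i}$. When $\beta_ij_i=0$, this follows from C₁ alone. It remains to choose the best $i$ and use Lemma 1. □

### 4.2. Proof of Lemma 3

Write $l=l(j)$ and $\Gamma=(\rho-2)(l+m)-\langle j\rangle$. By (3),

$$\begin{aligned}\Gamma={}&\sum_{i\le k}\frac{l-\beta_ij_i}{\beta_i}+\frac{R\,(l-\beta_{k+1}j_{k+1})}{1+\beta_{k+1}}+(1-\lambda)(m-j_{k+1})\\&+\sum_{i=k+2}^{d-2}(m-j_i)+\Big(\sum_{i\le d-2}j_i-\langle j\rangle\Big).\end{aligned}\tag{8}$$

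Every term is nonnegative. Since $k+1\le d-2$ and $\lambda<1$, we have $m-j_{d-2}\le C\Gamma$. The last bracket is at least $j_{d-2}-j_i$ for $i=d-1,d$. Therefore

$$\sum_{i\le k}(l-\beta_ij_i)+\sum_{i>k}(m-j_i)\le C\Gamma.\tag{9}$$

As $\beta_i>0$ for $i\le k$, it follows that for each $c>0$ the sum $\sum_{j:\,l(j)=l}2^{-c\Gamma}$ is bounded uniformly in $l$ and $m$.

If $\beta$ is not critical, we also have

$$|l-\beta_{k+1}m|\le C\Gamma.\tag{10}$$

One side follows from $\beta_{k+1}m-l\le\beta_{k+1}(m-j_{k+1})$. For the other side, if $R>0$, use $l-\beta_{k+1}m\le l-\beta_{k+1}j_{k+1}$ and (8). If $R=0$, then $\beta_k=\beta_{k+1}$, so $l-\beta_{k+1}m\le l-\beta_kj_k$ and (9) applies.

For $\sigma>0$, put $t=l+m-\rho^{-1}\log_2(n\sigma)$. Then

$$\begin{aligned}\min\Big(\sigma2^{-m-l},\sqrt{2^{\langle j\rangle}\sigma/n}\Big)&=n^{-1/\rho}\sigma^{1-1/\rho}\,2^{-t}\min\big(1,2^{(\rho t-\Gamma)/2}\big)\\&\le n^{-1/\rho}\sigma^{1-1/\rho}\,2^{-c|t|-c\Gamma}.\end{aligned}\tag{11}$$

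For $t\le0$ we used $\rho>2$. For $t>0$ we used $\min(1,x)\le x^{1/\rho}$.

Take $\sigma=\sigma_m$, and sum (11) first over $j$ with $l(j)=l$ and then over $l$. By Hölder's inequality, the sum in the lemma is at most

$$Cn^{-1/\rho}\sum_{m\le M}\sigma_m^{1-1/\rho}\le Cn^{-1/\rho}(M+1)^{\frac12+\frac1{2\rho}}.$$

This settles the critical case.

In the other case, since $\sigma_m\le C$, we may replace every $\sigma_m$ by $1$ at the cost of a constant factor. By (9), (10) and (11), the sum is at most

$$Cn^{-1/\rho}\sum_{l,m\ge0}2^{-c|l+m-\rho^{-1}\log_2n|-c|l-\beta_{k+1}m|}.$$

For fixed $l+m$, the number $l-\beta_{k+1}m$ runs through a progression of step $1+\beta_{k+1}$. The double series is therefore bounded. □

### 4.3. Proof of Theorem 1

Work on the event (6) and fix $A$. If a term is kept in (5), then $|I_{m,j}|>\tau_{m,j}$ and its error is at most $\tau_{m,j}$. If it is discarded, its error is $|I_{m,j}|\le3\tau_{m,j}$. Moreover $\sum_{m\le M}\sum_jI_{m,j}(A)=P(A_M)$. By Lemma 1,

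$$|\widetilde P_n(A)-P(A)|\le\frac Cn+3\sum_{m\le M}\sum_j\min\big(|I_{m,j}(A)|,\tau_{m,j}(A)\big).$$

The terms with $2^m<\log n$ contribute at most $n^{-1/2}$ times a power of $\log n$. This is $O(n^{-1/\rho})$ because $\rho>2$.

For the other terms, $n_m\ge n/2$. Put $U=\sigma_m2^{-m-l(j)}$ and $V=(2^{\langle j\rangle}\sigma_m/n)^{1/2}$. Then $|I_{m,j}|\le CU$ and $\tau_{m,j}\le C(V+V^2/U)$, while

$$\min(U,V+V^2/U)\le2\min(U,V).$$

Lemma 3 now bounds the error by $Cv_n(\beta)$, uniformly in $A$. The identity $P(\phi)=\int_0^1P(\{\phi\ge s\})\,ds$ extends this bound to $\Phi$. The almost sure statement follows from the Borel–Cantelli lemma. □

### 4.4. Proof of Lemma 4

**Step 1: a tree of frontiers.** We use the volume-preserving coordinates

$$u=(x_1,\dots,x_k),\qquad y=(x_{k+1},\dots,x_{d-1}),\qquad t=x_d-\frac12+\frac1{4d}\sum_iy_i.$$

Points with $(u,y)\in[0,1]^{d-1}$ and $|t|\le1/4$ lie in $Q$. If $k=0$, the variable $u$ is absent.

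Divide $[0,1)^{r-1}$ into half-open *cubes of level $m$*, of side $\ell_m$. Let $b(y)=\prod_i\sin^2(\pi y_i)$. For amplitudes $a_m\in[1/2,1]$ to be chosen, put

$$b_m(y)=a_mw_m\,b(y/\ell_m),\qquad g_\omega=\sum_{p<m}\omega_pb_p\quad\text{for }\omega\in\{-1,1\}^{m-1}.$$

Then $|g_\omega|\le2w_1$ and $|\partial_ib_m|\le\pi\sigma$. Also $b_m$ vanishes on the boundaries of the cubes of level $m$. Call such a cube *separated* if $|g_\omega-g_{\omega'}|>4w_m$ on it for all distinct $\omega,\omega'\in\{-1,1\}^{m-1}$. Let $\zeta_m$ be the proportion of separated cubes.

**Step 2: choice of the amplitudes.** Take the $a_p$ and the point $y$ independent and uniform. Suppose that the cube of level $m$ containing $y$ is not separated. Then some $\xi\in\{0,\pm1\}^{m-1}$, with first nonzero entry at an index $p$, satisfies

$$\Big|\sum_{p\le p'<m}\xi_{p'}b_{p'}(y)\Big|\le C(m-p)w_m,$$

because each $b_{p'}$ varies by at most $C\sigma\ell_m=Cw_m$ on the cube. Condition on $y$ and on all amplitudes except $a_p$. For a given $\xi$, this event has probability at most

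$$\min\Big(1,\frac{C(m-p)\Lambda^{p-m}}{b(y/\ell_p)}\Big)\le\Big(\frac{C(m-p)\Lambda^{p-m}}{b(y/\ell_p)}\Big)^{1/4}.$$

The function $b^{-1/4}$ is integrable on the unit cube, and there are at most $3^{m-p}$ choices of $\xi$. Hence

$$\mathbb E(1-\zeta_m)\le C\sum_{i\ge1}3^i(i\Lambda^{-i})^{1/4},\qquad C=C(d).$$

Fix $\Lambda\ge2^{d+3}$ so that this is at most $1/2$. We can then fix amplitudes for which

$$\sum_{m\le T}\zeta_m\ge T/2.\tag{12}$$

**Step 3: the densities.** For $i\le k$, let $h_{m,i}\le1$ be the power of two in $[\varepsilon_m^{1/\beta_i},2\varepsilon_m^{1/\beta_i})$. Divide $[0,1)^k$ into *boxes of level $m$* with these sides. Since $\varepsilon_m$ increases with $m$, each box of level $1$ lies in one box of level $m$. By (a), $h_{1,i}\ge\ell_1$.

Fix a nonzero smooth function $\chi:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$. For a box $U$ or a cube $Y$, let $\chi_U$ and $\chi_Y$ be the products of copies of $\chi$ rescaled to its sides. Fix a smooth odd function $H$, supported in $(-2,2)$, with $|H|\le1$ and $H=1$ on a neighbourhood of $[2^{-d-1},3/2]$.

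A *cell* is a tuple $\gamma=(m,U,Y,s,\omega)$. Here $U$ and $Y$ have level $m\le T$, the integer $s$ lies in $[0,k/\ell_1]$, and $\omega\in\{-1,1\}^{m-1}$. Put

$$Z_\gamma=\frac{t+10w_1s-g_\omega(y)}{w_m},\qquad\Psi_\gamma=\chi_U(u)\chi_Y(y)H'(Z_\gamma)\,1\{Y\text{ is separated}\}.$$

Each $\Psi_\gamma$ has integral zero. On its support, $|t+10w_1s|\le4w_1$. Thus $|t|\le10d\eta$ there, and the support lies in $Q$ if $\eta\le1/(40d)$.

Over a separated cube $Y$ of level $m$, we have the following two facts.

- **(F1)** At any point, at most one pair $(s,\omega)$ has $|Z_\gamma|\le2$. Indeed, the surfaces $t=g_\omega-10w_1s$ are more than $4w_m$ apart.
- **(F2)** If $y\in\operatorname{supp}\chi_Y$ and $t+10w_1s$ is within $4w_m/\Lambda$ of $g_\omega(y)\pm b_m(y)$, then $\pm Z_\gamma\in[2^{-d-1},3/2]$. Indeed, $2^{-d}\le b_m(y)/w_m\le1$ there.

The $\Psi_\gamma$ have pairwise disjoint supports. For cells of the same level this follows from (F1). For different levels, consider a point in the supports of cells of levels $m<m'$, the second having parameters $s,\omega'$. At this point $t+10w_1s$ is within $4w_m/\Lambda$ of $g_\omega+\omega'_mb_m$, where $\omega=(\omega_1',\dots,\omega'_{m-1})$. By (F2), $H'$ vanishes near the value of $Z$ for the level-$m$ pair $(s,\omega)$. By (F1), it vanishes near the value for every other pair. This is a contradiction.

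Let $f_0\in\mathcal F(\beta,L/2)$ be smooth and equal to a constant $c_0>0$ on $[-3,3]^d$. Such a density is obtained by sufficiently dilating a smooth compactly supported density that is constant and positive near $0$. For signs $\theta=(\theta_\gamma)$, define

$$f_\theta=f_0+c_1\sum_\gamma\theta_\gamma\,\varepsilon_{m(\gamma)}\Psi_\gamma,$$

and let $P_\theta$ be the corresponding law.

In the original coordinates, for each fixed order $p$,

$$|\partial_i^p\Psi_\gamma|\le Ch_{m,i}^{-p}\quad(i\le k),\qquad|\partial_i^p\Psi_\gamma|\le C(T/w_m)^p\quad(i>k).$$

The second bound uses $|\partial_i^pZ_\gamma|\le CTw_m^{-p}$ for $p\ge1$. By the choice of $h_{m,i}$ and by (b), each $\varepsilon_m\Psi_\gamma$ has supremum and Hölder constants at most $C$. By disjointness, at most two terms contribute to an increment of the sum. So, for small $c_1$, we have $f_\theta\in\mathcal F(\beta,L)$ and $f_\theta\ge c_0/2$ on $Q$.

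Suppose that $\theta$ and $\theta'$ differ in one sign, of level $m$. Since $2+\sum_{i\le k}1/\beta_i=r-R$, condition (c) gives

$$n\int\frac{(f_\theta-f_{\theta'})^2}{f_{\theta'}}\le Cc_1^2\,n\,\varepsilon_m^2\Big(\prod_{i\le k}h_{m,i}\Big)\ell_m^{r-1}w_m\le Cc_1^2.$$

The left side bounds the Kullback–Leibler divergence of the two sample laws. By Pinsker's inequality, after decreasing $c_1$,

$$\mathrm{TV}(P_\theta^{\otimes n},P_{\theta'}^{\otimes n})\le1/2.\tag{13}$$

**Step 4: a frontier that follows the signs.** Let the $\theta_\gamma$ be independent uniform signs. Fix $(u,y)$. Let $U_m$ and $Y_m$ be the box and the cube of level $m$ containing $u$ and $y$, and put $s(u)=\sum_{i\le k}\lfloor u_i/h_{1,i}\rfloor\le k/\ell_1$. Define recursively

$$\gamma_m=\big(m,U_m,Y_m,s(u),(\omega_1,\dots,\omega_{m-1})\big),\qquad\omega_m=\theta_{\gamma_m}.$$

The cell $\gamma_m$ depends only on signs of levels below $m$. Hence $\omega_1,\dots,\omega_T$ are independent uniform signs. As a function of $(u,y)$, the sign $\omega_m$ is constant on $U_1\times Y_m$.

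Let $N=N(u,y)$ be the largest $m\in\{0,\dots,T\}$ such that, for all $1\le p\le m$, the first partial derivatives of $g_{(\omega_1,\dots,\omega_p)}$ are at most $1/(4d)$ in absolute value on $Y_p$. On $Y_p$ these derivatives oscillate by at most $C\sigma\sum_{p'\le p}\ell_p/\ell_{p'}\le C\eta$. At the point $y$ they are partial sums of independent centred variables bounded by $\pi\sigma$. For small $\eta$, Kolmogorov's maximal inequality gives

$$\mathbb P(N<T)\le C(d)\,T\sigma^2=C(d)\,\eta^2.\tag{14}$$

Put

$$G(u,y)=\sum_{m\le N}\omega_mb_m(y)-10w_1s(u).$$

For fixed $u$, the coefficient $\omega_m1\{N\ge m\}$ is constant on each cube of level $m$, and $b_m$ vanishes on its boundary. So $G$ is continuous and piecewise smooth in $y$, with partial derivatives at most $1/(4d)$ in absolute value.

For fixed $y$, the function $G$ is constant in $u$ on boxes of level $1$. It is nonincreasing in $u$, since the sum is bounded by $2w_1$ in absolute value and $s(u)$ increases by one at each crossing.

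Consequently $\frac12-\frac1{4d}\sum_iy_i+G(u,y)$ is nonincreasing in every variable. The closure $A_\theta$ of $\{x\in[0,1)^d:t\le G(u,y)\}$ therefore belongs to $\mathcal L$. Taking the closure adds only a null set.

**Step 5: conclusion.** Integrating in $t$ and using $\varepsilon_mw_m=\delta$, we get, for a cell over a separated cube,

$$\int_{A_\theta}\varepsilon_m\Psi_\gamma=\delta\iint\chi_U\chi_Y\,H(Z_\gamma)\big|_{t=G(u,y)}\,du\,dy.$$

By (F1), at most one cell of each level contributes at a given $(u,y)$. If $N=T$, then (F2) shows that this cell is $\gamma_m$ and that $H(Z_{\gamma_m})=\theta_{\gamma_m}$ wherever the weight

$$\mu_m(u,y)=\chi_{U_m}(u)\chi_{Y_m}(y)1\{Y_m\text{ is separated}\}$$

is nonzero. Hence, for every sign vector $\theta'$,

$$(P_\theta-P_{\theta'})(A_\theta)\ge c_1\delta\sum_{m\le T}\iint\Big[(1-\theta'_{\gamma_m}\theta_{\gamma_m})\mu_m-4\cdot1\{N<T\}\Big]du\,dy.\tag{15}$$

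The weights are deterministic, and $\iint\mu_m=c_2\zeta_m$ with $c_2=(\int\chi)^{d-1}$.

Given an estimator $S_n$, let $\widehat\theta$ minimize $\max_\vartheta|S_n(A_\vartheta)-P_{\theta'}(A_\vartheta)|$ over $\theta'$. Then

$$(P_\theta-P_{\widehat\theta})(A_\theta)\le2\|S_n-P_\theta\|.$$

Draw the sample from $P_\theta$. Fix $(u,y)$ and a cell $\gamma$ of level $m$, and condition on all signs except $\theta_\gamma$. This determines whether $\gamma_m=\gamma$. By (13), the conditional expectation of $\widehat\theta_\gamma\theta_\gamma$ is at most $1/2$. Summing over $\gamma$ gives $\mathbb E\,\widehat\theta_{\gamma_m}\theta_{\gamma_m}\le1/2$.

Now (12), (14) and (15) yield

$$2\,\mathbb E\|S_n-P_\theta\|\ge c_1\delta T\big(c_2/4-4C(d)\eta^2\big).$$

Choose $\eta=\eta(d)$ so that the bracket is at least $c_2/8$. The maximal risk is at least this average risk. □

### 4.5. Proof of Theorem 2

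Since $\|\widetilde P_n-P\|\le1$, Theorem 1 gives $\mathbb E\|\widetilde P_n-P\|^2\le Cv_n(\beta)^2+n^{-2}$. This is the upper bound.

For the lower bound, write $\beta_*=\beta_{k+1}$. First apply Lemma 4 with

$$T=1,\qquad1/\ell_1=\big\lceil n^{1/((1+\beta_*)\rho)}\big\rceil,\qquad\delta=\eta\,\ell_1^{1+\beta_*}.$$

Then $\varepsilon_1=\ell_1^{\beta_*}$, so (a) holds, and (b) holds with $C_1=\eta^{-\beta_*}$. Condition (c) follows from $\beta_*(r-R)+r=(1+\beta_*)\rho$. We obtain the lower bound $cn^{-1/\rho}$ for every $\beta$.

Now let $\beta$ be critical, so that $R=0$ and $r=\rho$. Choose numbers $\nu_1,\nu_2$ with

$$\frac1{r(1+\beta_k)}<\nu_1<\nu_2<\frac1{r(1+\beta_*)},$$

and take

$$1/\ell_1=\lceil n^{\nu_1}\rceil,\qquad T=\lfloor(\nu_2-\nu_1)\log_\Lambda n\rfloor,\qquad\delta=(\sigma^{r-1}/n)^{1/r}.$$

Condition (c) holds with equality. We have $n^{-\nu_2}\le\ell_m\le n^{-\nu_1}$ and $\varepsilon_m=n^{-1/r+o(1)}/\ell_m$, while $T$ and $1/\sigma$ are $n^{o(1)}$. The strict inequalities on $\nu_1,\nu_2$ therefore give (a) and (b), with $C_1=1$, for large $n$. The risk is at least

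$$cT\delta\ge c\,n^{-1/r}T^{1-\frac{r-1}{2r}}\ge c\,n^{-1/\rho}(\log n)^{\frac12+\frac1{2\rho}}.\qquad\square$$

### 4.6. Proof of Theorem 3

Put $N_i=\lceil n^{1/(\rho^*(1+\beta_i))}\rceil$ for $i\le d-2$, and $N_{d-1}=N_d=N_{d-2}$. Let $f_0$ be as in Section 4.4. We distinguish two cases.

*Suppose that $h_i>1/N_i$ for some $i$.* By the Riemann–Lebesgue lemma, fix $\omega_0\ge\pi$ such that $\widehat K(\omega_0):=\int K(u)\cos(\omega_0u)\,du\le1/2$. Put $\omega=\omega_0/h_i$. Let $\chi$ be smooth, even in each variable, equal to $1$ on $[-2,2]^d$ and supported in $[-3,3]^d$. For small $c$, the function

$$f=f_0+c\,\omega^{-\beta_i}\sin(\omega x_i)\chi(x)$$

belongs to $\mathcal F(\beta,L)$. On $Q$, the measure $\mathbb EP_{n,h}-P$ has density $c\,\omega^{-\beta_i}(\widehat K(\omega_0)-1)\sin(\omega x_i)$. Integrating over the lower set $\{x\in Q:x_i\le\pi/\omega\}$ gives a bias of absolute value at least $ch_i^{1+\beta_i}\ge cn^{-1/\rho^*}$.

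*Suppose that $h_i\le1/N_i$ for all $i$.* Take $f=f_0$, so that there is no bias on $Q$. Divide $Q$ into boxes with sides $1/N_i$. Each box $B$ satisfies $n|B|\ge2^{-d}$.

We have $P_{n,h}(B)=\widehat P_n(F)$, where $F$ is the smoothed indicator of $B$. The function $F$ is bounded by $C$, has integral $|B|$, and is supported in a subset of $[-1,2]^d$ of measure at most $3^d|B|$. Hence $c|B|\le\operatorname{Var}F(X_1)\le C|B|$ for large $n$. For $Z=(P_{n,h}-P)(B)$, it follows that $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. Hölder's inequality then gives $\mathbb E|Z|\ge c\sqrt{|B|/n}$.

Call the sum of the integer coordinates of a box its rank. There are at most $dN_d$ ranks, so some rank contains at least $N_1\cdots N_{d-1}/d$ boxes. Any subfamily of these, together with all boxes of smaller rank, forms a lower set. Compare the subfamily with positive errors to the one with negative errors. This gives

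$$2\,\mathbb E\|P_{n,h}-P\|\ge\frac{c\,N_1\cdots N_{d-1}}{\sqrt{nN_1\cdots N_d}}=c\sqrt{\frac{N_1\cdots N_{d-2}}n}\ge c\,n^{-1/\rho^*}.$$

Finally, the choice $\lambda_i=\beta_i/(1+\beta_i)$ for $i\le d-2$, and $\lambda_i=0$ otherwise, is feasible in (4) and has value $d-\rho^*$. Suppose that $\beta_1>\beta_{d-2}$. Since $\lambda_1<1$, the value increases if a little capacity is moved to attribute $1$ from attribute $d-2$, or from the unused capacity when $\beta_{d-2}=0$. Thus $\rho<\rho^*$. □

## 5. Appendix: Construction of the approximating frontiers

We construct $A_m$ and $\sigma_m$ and prove Lemma 1. All constants here depend only on $d$.

**The frontier as a graph.** For $x\in Q$, put $\bar x=(x_1-x_d,\dots,x_{d-1}-x_d)\in[-1,1]^{d-1}$. For nonempty $A\in\mathcal L$, define

$$G_A(y)=\max_{a\in A}\min(a_1-y_1,\dots,a_{d-1}-y_{d-1},a_d),$$

and let $G_\emptyset=-1$. The function $G_A$ is $1$-Lipschitz for the maximum norm and is bounded by $1$ on $[-1,1]^{d-1}$. Moreover,

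$$A=\{x\in Q:x_d\le G_A(\bar x)\}.$$

Multiply $G_A$ by a fixed smooth cutoff equal to $1$ on $[-1,1]^{d-1}$ and supported in $[-2,2]^{d-1}$. The product $g$ has Sobolev norm $\|g\|_{H^1}\le C$.

We use a standard fact on compactly supported wavelets (Meyer, 1992). The space $L^2(\mathbb R^{d-1})$ has an orthonormal basis of continuous functions $\psi_{p,\nu}$, arranged in levels $p\ge0$, with the following properties.

- Each $\psi_{p,\nu}$ vanishes outside a cube of side $C2^{-p}$.
- At most $C2^{p(d-1)}$ of the cubes of level $p$ meet $[-2,2]^{d-1}$.
- For every $g\in H^1$, we have $\sum_{p,\nu}4^p\langle g,\psi_{p,\nu}\rangle^2\le C\|g\|_{H^1}^2$.

We keep only the wavelets whose cubes meet $[-2,2]^{d-1}$.

**Rounding.** Put $c_{p,\nu}=\langle g,\psi_{p,\nu}\rangle$ and $s_p=2^p(\sum_\nu c_{p,\nu}^2)^{1/2}$, so that $\sum_ps_p^2\le C$. Let $\sigma_m$ be the least number of the form $2^z$, $z\in\mathbb Z$, that is at least

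$$2^{-m/2}+\sum_{p\ge0}2^{-|p-m|/2}s_p.$$

By Young's inequality and the definition,

$$\sum_m\sigma_m^2\le C,\qquad\sigma_m\ge2^{-m/2},\qquad\sigma_{m-1}\le3\sigma_m,\qquad s_p\le2^{|p-m|/2}\sigma_m.\tag{16}$$

Define

$$\delta_m=\sigma_m2^{-m(d+1)/2},\qquad z^m_{p,\nu}=\lfloor c_{p,\nu}/\delta_m\rfloor,\qquad g_m=\delta_m\sum_{p\le m}\sum_\nu z^m_{p,\nu}\psi_{p,\nu},$$

$$A_m=\{x\in Q:x_d\le g_m(\bar x)\}.$$

**Proof of part 1.** By orthonormality and (16),

$$\|g-g_m\|_2^2\le C2^{m(d-1)}\delta_m^2+\sum_{p>m}4^{-p}s_p^2\le C\sigma_m^24^{-m}.$$

The map $x\mapsto(\bar x,x_d)$ preserves volume, so $|A\triangle A_m|\le C\|g-g_m\|_2\le C\sigma_m2^{-m}$. The bound for $D_m^A$ follows from $\sigma_{m-1}\le3\sigma_m$ when $m\ge1$, and from $\sigma_0\ge1$ when $m=0$.

**Proof of part 2.** Say that a wavelet *touches* a slab $B$ if its cube meets $\{\bar x:x\in B\}$. The function $D_m^A1_B$ is determined by a list of integers. The list contains $\log_2\sigma_m$, $\log_2\sigma_{m-1}$, and the numbers $z^m_{p,\nu}$ ($p\le m$) and $z^{m-1}_{p,\nu}$ ($p\le m-1$) of the wavelets touching $B$. Entries with index $-1$ are omitted. The positions in the list depend on $m$ and $B$, but not on $A$.

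Give an integer $z$ the cost $3\log(2+|z|)$, and give a list the sum of the costs of its entries. Let $W_B(D)$ be the least cost of a list that produces $D$. Since $\sum_{z\in\mathbb Z}(2+|z|)^{-3}<1$, we have $\sum_De^{-W_B(D)}\le1$.

It remains to bound the total cost. For $p\le m$, put $J=2^{(m-p)(d+2)/2}$. By (16),

$$\sum_\nu(z^m_{p,\nu})^2\le2\delta_m^{-2}4^{-p}s_p^2+C2^{p(d-1)}\le C2^{p(d-1)}J^2.$$

The inequality $\log(2+|z|)\le\log(3J)+z^2/J^2$ shows that the integers $z^m_{p,\nu}$ of level $p$ cost at most $C2^{p(d-1)}(1+m-p)$ in all. The same bound holds for the $z^{m-1}_{p,\nu}$.

The differences $x_i-x_{i_1}$ that define the slabs are linear functions of $\bar x$. So a wavelet of level $p\le m$ touches at most $C2^{(m-p)(d-2)}$ slabs. By (16), the two entries $\log_2\sigma_m$ and $\log_2\sigma_{m-1}$ cost at most $C\log(2+m)$ per slab. Therefore

$$\sum_BW_B(D_m^A1_B)\le C2^{m(d-2)}\Big(\log(2+m)+\sum_{p\le m}2^p(1+m-p)\Big)\le C2^{m(d-1)}.\qquad\square$$
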